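# Approximating the *K* shortest hyperpaths in acyclic hypergraphs: algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen, Pretolani and Andersen used reoptimization to find the $K$ shortest hyperpaths of an acyclic hypergraph with $n$ nodes and size $\kappa$ in $O(\kappa K)$ time. We determine how far the factor $K$ can be reduced by approximation.

For the distance weighting function with integer weights, and any fixed integer $c\ge 2$, we find $K$ implicitly represented hyperpaths of weight at most $c$ times the $K$'th smallest weight. Up to a logarithmic factor, the time is $\kappa K^{1/c}+K$ for $c\geq 3$ and $(\kappa+K)\sqrt K$ for $c=2$. Conversely, suppose that an algorithm estimates the $K$'th weight within a ratio below $c+1$, using $P$ sweeps over the hyperarcs and $S$ bits of memory. We prove unconditionally that $PS=\Omega(nK^{1/c}/\log^2K)$ when $18^c\le K\le n/\lceil\log_2 n\rceil$. On inputs of polynomial size and weights, our algorithm attains this product up to polylogarithmic factors. For the value weighting function and $2\le K\le n/6$, every finite ratio requires $PS=\Omega(nK)$. The same constructions give time lower bounds for random-access algorithms under the $k$-Cycle Hypothesis.

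*Keywords:* Directed hypergraphs, $K$ shortest hyperpaths, Approximation algorithms, Lower bounds.

## 1 Introduction

A hyperpath describes a plan in which each step may depend on several others. Examples are the assembly plans of Gallo and Scutellà [8] and the routing strategies in stochastic time-dependent networks of Pretolani [16]. Two weighting functions are common. The *distance* is the weight of a longest path inside the hyperpath, and measures a makespan or a worst-case cost. The *value* is a weighted sum, and measures an expected cost.

Nielsen, Andersen, and Pretolani [14] ranked the $K$ shortest hyperpaths of an acyclic hypergraph in $O(n\kappa K)$ time. Nielsen, Pretolani, and Andersen [15] reduced this to $O(\kappa K)$ for both functions. Their reoptimization formulas evaluate all the subproblems of a branching step in one backward scan, so that $O(K)$ scans remain. Related algorithms were given by Ghosh, Sharma, Chakrabarti, and Dasgupta [9] for ranking solutions of AND/OR graphs, and by Kurita and Mann [13] for unranked enumeration of hyperpaths.

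For ordinary paths, Eppstein [7] showed that an implicit representation of the output makes the dependence on $K$ additive. Huang and Chiang [11] also avoid repeated scans when ranking derivation trees. In a derivation tree, however, different occurrences of a node may use different hyperarcs, which is forbidden in a hyperpath.

We ask how many scans are needed for hyperpaths, allowing implicit output and an approximation ratio $\rho$. For the distance function the answer is governed by

$$K^{1/\lfloor\rho\rfloor}.$$

Thus ratios below 2 give essentially no saving, ratio 2 replaces $K$ by $\sqrt K$, and the next saving comes at ratio 3. For the value function no finite ratio helps. We know of no earlier result relating the cost of ranking hyperpaths to the approximation ratio.

The lower bounds behind these statements come in two forms. The first is unconditional. It concerns the product of memory and number of sweeps for algorithms that read the hyperarcs sequentially. For the distance function it is tight up to polylogarithmic factors when $\rho$ is fixed, $K\le n/\lceil\log_2 n\rceil$, and size and weights are polynomial in $n$.

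The second concerns time with random access, and follows by reduction from a reachability problem. Under the $k$-Cycle Hypothesis, it matches the exponent of our running time for $K=\Theta(\kappa^\gamma)$ with $0<\gamma<1$. If $\rho\ge3$ and the hyperpaths must be returned together with the estimate, the exponent is optimal for every fixed $\gamma>0$.

Section 2 gives the definitions and develops the reoptimization tools. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 concludes with the cases that remain open.

## 2 Directed hypergraphs

A *directed hypergraph* $\mathcal H=(\mathcal V,\mathcal E)$ has $n$ nodes and a set of hyperarcs $e=(T(e),h(e))$, each with a nonempty *tail* $T(e)\subset\mathcal V$ and a *head* $h(e)\notin T(e)$. Its *size* is $\kappa=\sum_e(|T(e)|+1)$, and we assume $\kappa\ge n$.

All hypergraphs below are acyclic. They come with a *valid ordering* $(s=v_1,\dots,v_n=t)$, in which every tail node precedes the corresponding head. Earlier nodes are called *lower*. A *path* moves at each step from a tail node of a hyperarc to its head. Hyperarcs have nonnegative integer weights $w(e)$, and we put $U=2+\sum_e w(e)$.

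### 2.1 Hyperpaths and weighting functions

An $s$-$t$ *hyperpath* $\pi$ is obtained by selecting one hyperarc into $t$ and, recursively, one hyperarc into each node other than $s$ that lies in a selected tail. Each node makes only one selection. The nodes of $\pi$ are those from which $t$ can be reached along selected hyperarcs.

Put $W_\pi(s)=0$. If $e$ is selected at $v$, the *distance* and the *value* functions are defined, respectively, by

$$W_\pi(v)=w(e)+\max_{u\in T(e)}W_\pi(u),\qquad W_\pi(v)=w(e)+\sum_{u\in T(e)}a_e(u)W_\pi(u),$$

where the multipliers $a_e(u)$ are nonnegative. The weight of $\pi$ is $W(\pi)=W_\pi(t)$. We use the distance function unless the value function is named. Then $W(\pi)$ is the largest weight of an $s$-$t$ path in $\pi$. For a node $v$ of $\pi$, let $l_\pi(v)$ be the largest weight of a $v$-$t$ path in $\pi$.

Let $W_k$ be the weight of the $k$'th shortest hyperpath, with $W_k=\infty$ if there are fewer than $k$ hyperpaths.

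**Definition 1** A *$\rho$-estimate* is a number $Z$ with $W_K\le Z\le\rho W_K$.

Our lower bounds apply to computing $Z$ alone. Our algorithm also returns $K$ hyperpaths of weight at most $Z$, if they exist.

### 2.2 Sweeps

Suppose that the hyperarcs are written on a read-only tape, grouped by head according to the valid ordering. A *sweep* reads the tape once, forward or backward. A *sweep algorithm* has no other access to the hyperarcs, but may perform arbitrary computations on its memory. In lower bounds we allow randomized algorithms that are correct with probability at least $2/3$. In upper bounds, a word has $O(\log(\kappa UK))$ bits.

One forward sweep finds the weight $W(v)$ of a shortest $s$-$v$ hyperpath for every $v$. Indeed, $W(s)=0$ and

$$W(e)=w(e)+\max_{u\in T(e)}W(u),\qquad W(v)=\min_{h(e)=v}W(e).$$

For $v\neq s$ with $W(v)<\infty$, fix a hyperarc $p(v)$ attaining the minimum.

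### 2.3 Sidetracks and frontiers

Fix a threshold $D\ge W(t)$. A hyperpath is *good* if its weight is at most $D$. A hyperarc $e$ is *admissible* if $W(e)\le D$. Good hyperpaths use only admissible hyperarcs, so in this subsection we discard all other hyperarcs and ignore the nodes with $W(v)>D$.

Following Eppstein [7], we call an admissible hyperarc $e\ne p(h(e))$ a *sidetrack*. Its head is a *branch node*. For each branch node $v$, fix one sidetrack $e_v$ into $v$. A hyperpath is determined by its sidetracks, and $\pi_0$ denotes the one that has none.

We say that $\pi$ is *open at $i$* if all its sidetracks have heads higher than $v_i$. Suppose that $\pi$ is open at $i$ and contains $v_i$, and let $e$ be a sidetrack into $v_i$. The *child* $\pi+e$ selects $e$, the sidetracks of $\pi$, and $p$ everywhere else. It agrees with $\pi$ above $v_i$, so its sidetracks are exactly $e$ and those of $\pi$. We also write $\pi+p(v_i)=\pi$.

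Every hyperpath other than $\pi_0$ has a unique parent, obtained by dropping its lowest sidetrack. Hence the hyperpaths form a tree rooted at $\pi_0$. The formula in the next lemma is the reoptimization formula of [15, Theorem 5].

**Lemma 1** *For a child $\pi+e$ with $h(e)=v_i$,*

$$W(\pi+e)=\max\{W(\pi),\;l_\pi(v_i)+W(e)\}. \tag{1}$$

*Consequently, the parent of a good hyperpath is good, and a descendant $j$ generations below a good hyperpath has weight at most $(j+1)D$.*

**Proof** The two hyperpaths have the same $s$-$t$ paths avoiding $v_i$. All nodes lower than $v_i$ select $p$. Therefore the longest path through $v_i$ has weight $l_\pi(v_i)+W(v_i)$ in $\pi$ and $l_\pi(v_i)+W(e)$ in $\pi+e$. Since $W(e)\ge W(v_i)$, we obtain (1). Finally, $l_\pi(v_i)\le W(\pi)$ and $W(e)\le D$ give $W(\pi)\le W(\pi+e)\le W(\pi)+D$. ■

If no hyperarcs are discarded, (1) and its analogue in [15] for the value function give the weights of all children of a hyperpath in one backward sweep. A best-first search that retains only the $K$ best candidates therefore solves the exact problem with $O(K)$ sweeps and $O(n+K)$ stored numbers. This is the form of reoptimization with which we compare our sweep bounds.

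The next notion plays the role of the leaf-nodes of an end-tree in [15], with nodes that offer no choice skipped.

**Definition 2** Let $\pi$ be open at $i$. The *frontier* $\Phi_i(\pi)$ consists of the branch nodes $v\in\{v_1,\dots,v_i\}$ for which $\pi$ contains a $v$-$t$ path visiting no other branch node in $\{v_1,\dots,v_i\}$. Each such $v$ is labelled by the largest weight of such a path.

In particular, a branch node $v_i$ lies in $\Phi_i(\pi)$ if and only if it lies in $\pi$, and its label is then $l_\pi(v_i)$.

**Lemma 2** *Let $Y\subseteq\Phi_i(\pi)$. Adding the sidetracks $e_v$, $v\in Y$, from highest to lowest gives a descendant exactly $|Y|$ generations below $\pi$. For a fixed size of $Y$, different pairs $(\pi,Y)$ give different hyperpaths.*

**Proof** The path witnessing that $v\in\Phi_i(\pi)$ contains no other node of $Y$. It survives the changes at those nodes, so $v$ is still present when $e_v$ is to be added. From the resulting hyperpath, we recover $Y$ as the heads of its $|Y|$ lowest sidetracks, and $\pi$ from the remaining sidetracks. ■

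Thus a large frontier, which is expensive to handle, supplies many hyperpaths of moderate weight. We next show how to maintain frontiers.

For labelled sets, let $\vee$ denote union, keeping the larger label of a common node. Let $x+\Phi$ be $\Phi$ with all labels increased by $x$. Define $R(s)=\emptyset$, and let $R(v)$ be $\{v\}$ with label 0 if $v$ is a branch node. For other nodes put $R(v)=R(p(v))$, where

$$R(e)=w(e)+\bigvee_{u\in T(e)}R(u). \tag{2}$$

So $R(e)$ records the longest paths that start at a branch node, end with $e$, and have no branch node in their interior. We have $\Phi_n(\pi_0)=R(t)$.

If $v_i\notin\Phi_i(\pi)$, then $\Phi_{i-1}(\pi)=\Phi_i(\pi)$. Otherwise, for every admissible $e$ into $v_i$,

$$\Phi_{i-1}(\pi+e)=\bigl(\Phi_i(\pi)\setminus\{v_i\}\bigr)\vee\bigl(l_\pi(v_i)+R(e)\bigr). \tag{3}$$

The first term accounts for the paths of Definition 2 that avoid $v_i$, and the second for those that pass through it.

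We use two representations of a frontier. Given an integer $\Delta\geq1$, let $\langle\Phi\rangle$ be the sorted list of the $\Delta$ lowest nodes of $\Phi$ with their labels, or of all its nodes if there are fewer. Also, say that an array $M$ *represents* $\Phi_i(\pi)$ if

$$\Phi_i(\pi)=\bigvee_{j\le i,\ M(v_j)>-\infty}\bigl(M(v_j)+R(v_j)\bigr). \tag{4}$$

A frontier written out as an array, with $-\infty$ elsewhere, represents itself. To *relax* $e$ in $M$ is to set $M(u):=\max\{M(u),M(h(e))+w(e)\}$ for all $u\in T(e)$.

**Lemma 3**

1. *Equations (2) and (3) determine the truncated list of the left-hand side from the truncated lists of the sets on the right.*
2. *Let $M$ represent $\Phi_i(\pi)$, where $i\ge2$. If $v_i$ is a branch node, then $M(v_i)$ equals $l_\pi(v_i)$ when $v_i$ lies in $\pi$, and $-\infty$ otherwise. In the former case, relaxing an admissible $e$ into $v_i$ gives an array representing $\Phi_{i-1}(\pi+e)$.*
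3. *In all other cases, $M$ represents $\Phi_{i-1}(\pi)$ after relaxing $p(v_i)$, or without change if $M(v_i)=-\infty$.*

**Proof** A node among the $\Delta$ lowest of a union is among the $\Delta$ lowest of each constituent set that contains it. Hence $\langle\Phi\vee\Psi\rangle=\langle\langle\Phi\rangle\vee\langle\Psi\rangle\rangle$. Moreover, if $v_i$ is the highest node of $\Phi$, then $\langle\Phi\setminus\{v_i\}\rangle=\langle\Phi\rangle\setminus\{v_i\}$. This proves part 1.

Relaxing $e$ into $v_i$ and dropping the term $j=i$ from (4) replaces that term by $M(v_i)+R(e)$. If $v_i$ is a branch node, the dropped term contains only $v_i$, and no other term contains $v_i$. Part 2 then follows from (3). If $v_i$ is not a branch node, then $R(v_i)=R(p(v_i))$ and the union does not change. If $M(v_i)=-\infty$, there is no term to drop. ■

## 3 Approximating the K shortest hyperpaths

Let $2\le c\le K$, and put

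$$q=\lceil K^{1/c}\rceil,\qquad\Delta=(c-1)q.$$

Procedure *Test*, shown in Figure 1, either returns $K$ hyperpaths of weight at most $cD$, or returns FEW, meaning that fewer than $K$ hyperpaths are good.

During a backward sweep it *stores* the good hyperpaths, each as a pointer to its parent and one sidetrack. When $v_i$ is reached, each stored $\pi$ has the list $\Lambda(\pi)=\langle\Phi_i(\pi)\rangle$. The first time this list has $\Delta$ nodes, $\pi$ is declared *wide*. A copy of that list is saved, and from then on $\pi$ also carries an array representing its frontier. If $\pi$ is not wide, its list is its whole frontier. A child of a wide hyperpath need not be wide.

```
 1  procedure Test(H, K, c, D)
 2    in a forward sweep find W, p, the branch nodes, e_v and <R(v)>;
 3    if (W(t) > D) then return FEW;
 4    A := {π0}; B := ∅; store π0 with the list <R(t)>;
 5    for (i := n down to 2) do
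 6      if (v_i is a branch node) then
 7        Q := the stored hyperpaths that contain v_i;
 8        for (each sidetrack e into v_i and each π in Q) do
 9          add π+e to A;
10          if (c ≥ 3) then add (π+e)+e_v to B for each v ≠ v_i in Λ(π);
11          if (l_π(v_i) + W(e) ≤ D) then store π+e and call extend(π, e);
12        for (each π in Q) do extend(π, p(v_i));
13      else relax p(v_i) in each array M with M(v_i) > -∞;
14    return FEW;
15  end procedure
```

*Figure 1: The threshold test. The stopping rules are given in the text.*

If $\pi_0$ is wide at once, its array has $M(t)=0$ and $-\infty$ elsewhere. Subprocedure *extend*$(\pi,e)$ computes the list of $\pi+e$ by (3), and treats the arrays as follows.

- If $e=p(v_i)$ and $\pi$ is already wide, it relaxes $e$ in the array of $\pi$.
- Otherwise, if the new list has $\Delta$ nodes, it declares $\pi+e$ wide. It copies the array of $\pi$, or writes out the old list of $\pi$ if $\pi$ had no array. Relaxing $e$ in this copy gives the array of $\pi+e$.

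The following *stopping rules* are checked whenever a hyperpath is added to $A$ or $B$, and whenever a list is produced.

1. If $A$ or $B$ has $K$ members, return that set.
2. If the current lists have total length at least $K$, return $K$ of the hyperpaths $\pi+e_v$ with $\pi$ stored and $v\in\Lambda(\pi)$.
3. If $q$ hyperpaths are wide, divide the saved list of each into $c-1$ groups of $q$ nodes. Apply Lemma 2 to the sets $Y$ having one node in each group, and return $K$ of the resulting hyperpaths.

Each returned hyperpath is represented by a pointer to a stored hyperpath and at most $c-1$ further sidetracks.

**Lemma 4** *Procedure* Test *is correct, and uses two sweeps and $O(cnq+K)$ words. Its running time is $O((\kappa+K)q)$ for $c=2$ and $O(c(\kappa q+K))$ for $c\ge3$.*

**Proof** By Lemma 3, the lists and arrays have their stated meaning throughout. By Lemma 1 and induction, the hyperpaths stored when $v_i$ is reached are exactly the good hyperpaths open at $i$. If line 14 is reached, all good hyperpaths therefore belong to $A$, and $|A|<K$.

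Parents are unique, so no hyperpath is added twice to $A$ or twice to $B$. The hyperpaths in line 10 exist because, by (3), $v$ remains in the frontier of $\pi+e$. By Lemma 1, the members of $A$ and the hyperpaths of rule 2 have weight at most $2D$. The members of $B$ have weight at most $3D$, and $B$ is used only when $c\ge3$. Rule 3 has $q\cdot q^{c-1}\ge K$ hyperpaths available, each of weight at most $cD$. By Lemma 2, rules 2 and 3 return distinct hyperpaths. This proves correctness.

Computing the lists $\langle R(e)\rangle$ by merging takes $O(\kappa\Delta)$ time in each sweep. At most $q$ arrays are created. Each costs $O(n)$ time to create and $O(\kappa)$ time for all its relaxations. To find $Q$, we inspect the arrays of the wide hyperpaths, and keep every other hyperpath with a nonempty list in a bucket at the highest node of that list. This also supplies the labels $l_\pi(v_i)$. Writing the output takes $O(cK)$ time.

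Lines 9–11 are executed at most $K$ times, since each execution enlarges $A$. Every call in line 12 follows at least one completed execution of lines 9–11 with the same $\pi$ and the same list. So there are at most $2K$ calls to *extend*. Apart from array operations, a call takes constant time plus time proportional to the length of the list it produces. This gives the bound for $c=2$.

For $c\ge3$, line 10 takes $O(K)$ time in total. A completed execution with a list of length $\lambda$ adds at least $\lambda-1$ members to $B$. Hence the lists replaced in line 12 have total length at most $2K$. By rule 2, the lists that are current at termination have total length at most $K+\Delta$. Every list produced is of one of these two kinds, so the list operations in *extend* take $O(K+\Delta)$ time altogether.

The lists $\langle R(v)\rangle$, the arrays and the saved lists occupy $O(cnq)$ words. The sets $A$, $B$ and the current lists occupy $O(K+\Delta)$ words. Sequential access suffices if we buffer the current hyperarc and $p(v_i)$, which takes $O(n)$ words. ■

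For $c=1$ we use a simpler test. We store only the good hyperpaths, give each an array and no list, and stop when $K$ have been stored. This takes two sweeps, $O(nK)$ words and $O(\kappa K)$ time.

**Theorem 1** *Consider an acyclic hypergraph with nonnegative integer weights, the distance function, and an integer $1\le c\le K$. A deterministic algorithm finds a $c$-estimate $Z$ and, if $W_K<\infty$, an implicit representation of $K$ distinct hyperpaths of weight at most $Z$. It uses $O(\log U)$ sweeps, $O(cnK^{1/c}+K)$ words, and time*

$$\begin{cases}O(\kappa K\log U)&c=1,\\ O\bigl((\kappa+K)\sqrt K\log U\bigr)&c=2,\\ O\bigl(c(\kappa K^{1/c}+K)\log U\bigr)&c\ge3.\end{cases}$$

**Proof** If the test returns FEW for $D=U$, then $W_K=\infty$. Otherwise, note that it returns FEW for $D=-1$. Bisect the interval, keeping a lower endpoint where the test returns FEW and an upper endpoint where it returns hyperpaths. This does not require the outcome to be monotone in $D$. We end with consecutive integers $D-1$ and $D$ such that $D-1<W_K\le cD$. Then $D\le W_K$, and $Z=cD$ is a $c$-estimate. ■

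With a small loss in the ratio, all ranks can be approximated together.

**Corollary 1** *In the setting of Theorem 1, let $W_K<\infty$ and $0<\varepsilon\le1$. Distinct hyperpaths $\pi_1,\dots,\pi_K$ with $W(\pi_k)\le(1+\varepsilon)cW_k$ for every $k$ can be found using $O(\varepsilon^{-1}\log U)$ tests and $O(cK)$ dictionary operations per test.*

**Proof** Run the test for $D=0$ and then for $D=\lfloor(1+\varepsilon)^j\rfloor$, $j=0,1,\dots$, always with the same $p$. Each run supplies either all good hyperpaths or $K$ hyperpaths of weight at most $cD$. Append those not seen before, until there are $K$. Repetitions are detected in a trie of sidetrack sequences.

The first threshold $D\ge W_k$ satisfies $D\le(1+\varepsilon)W_k$. By the end of that run at least $k$ hyperpaths have been appended, all of weight at most $cD$. ■

## 4 Lower bounds

All our lower bounds start from the following problem.

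**Definition 3** An instance of *pair reachability* is an acyclic digraph $G$ with vertex pairs $(\alpha_a,\beta_a)$, $1\le a\le X$. It is *positive* if $G$ contains a path from $\alpha_a$ to $\beta_a$ for some $a$, and *negative* otherwise.

### 4.1 A construction for the distance function

We want one reachable pair to create $K$ hyperpaths of weight 1, while a negative instance has only about $X^c$ hyperpaths of weight at most $c$. We use a sequence of stages. Passing to the next stage costs one unit if the index $a$ changes. Passing for free with the same index is possible only when $\alpha_a$ reaches $\beta_a$.

Write $v\leftarrow Y$ for the hyperarc $(Y\cup\{s\},v)$, omitting from $Y$ any node whose subscripts are out of range. Let $L=\lceil\log_2K\rceil$. The hypergraph $\mathcal H(G)$ has nodes $s,s',t$ and $L$ stages. Stage $i$ contains a *coin* $g_i$, a copy $x^i$ of each vertex $x$ of $G$, and nodes $u_{i,a},r_{i,a},y_{i,a},z_{i,a}$ for $1\le a\le X$. We call $u_{i,a}$ a *switch* with *index* $a$. The hyperarcs are

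$$\begin{aligned}
&t\leftarrow\{u_{1,1},\dots,u_{1,X}\},\qquad s'\leftarrow\emptyset,\\
&g_i\leftarrow\emptyset,\qquad g_i\leftarrow\{s'\},\\
&u_{i,a}\leftarrow\emptyset\quad(\textit{off}),\qquad u_{i,a}\leftarrow\{r_{i,a},\,g_i,\,\beta_a^i\}\quad(\textit{on}),\\
&y_{i,a}\leftarrow\{u_{i,a},\,y_{i,a-1}\},\qquad z_{i,a}\leftarrow\{u_{i,a},\,z_{i,a+1}\},\\
&r_{i,a}\leftarrow\{z_{i,a+1},\,y_{i+1,a-1},\,z_{i+1,a+1}\},\\
&x^i\leftarrow\{\tilde x^i:(\tilde x,x)\in E(G)\}\cup\{u_{i+1,a}:\alpha_a=x\}.
\end{aligned}$$

The hyperarcs into the nodes $r_{i,a}$ have weight 1, and all others have weight 0. Only switches and coins offer a choice.

A valid ordering lists $s,s'$, then the stages from $L$ down to 1, and finally $t$. Within stage $i$ it lists $g_i$, then the copy of $G$ in topological order, then the triples $r_{i,a},u_{i,a},z_{i,a}$ for $a=X,\dots,1$, and then $y_{i,1},\dots,y_{i,X}$. There are $3+L(1+4X+|V(G)|)$ nodes, and the size is $\Theta(L(X+|V(G)|+|E(G)|))$.

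We say that $u_{i,a}$ *delays* the switches $u_{i,b}$ with $b>a$ and the switches $u_{i+1,b}$ with $b\ne a$. These are exactly the switches that have a path to $r_{i,a}$ containing no other switch. Such a path has weight 1, and its interior consists of $y$- and $z$-nodes.

**Lemma 5** *Let $c\geq 1$ be an integer and let $(18X)^c\le K$. In $\mathcal H(G)$ we have $W_K\le1$ if the instance is positive, and $W_K\ge c+1$ if it is negative.*

**Proof** Suppose that $\alpha_a$ reaches $\beta_a$. Select *on* at the switches of index $a$ and *off* at all others. The switch $u_{1,a}$ lies in the hyperpath, and $u_{i+1,a}$ reaches $u_{i,a}$ through the $i$'th copy of $G$. So all switches of index $a$ lie in the hyperpath, and hence so do all coins. The selections at the coins give $2^L\ge K$ distinct hyperpaths.

The only $r$-nodes in these hyperpaths have index $a$. If a path contained two of them, it would contain a switch between them. The last switch before the second $r$-node would be delayed by a switch of index $a$, and would therefore be off. This is impossible, since a path can enter an off switch only from $s$. Thus all these hyperpaths have weight at most 1.

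Now suppose that the instance is negative, and let $W(\pi)\le c$. Call a switch *active* if it lies in $\pi$ and is on. We use two facts.

*(i) A sequence of active switches, each delaying the next, has at most $c$ members.* Each link gives a path of weight 1 in $\pi$ from the delayed switch to the delaying one. The last member is also reached from $s$ by a path of weight 1 through its own $r$-node. A sequence of $d$ members therefore gives a path of weight $d$.

*(ii) Every active switch $u_{j,b}$ with $j\ge2$ is delayed by an active switch.* Follow a path in $\pi$ from $u_{j,b}$ to $t$. It must visit a switch of stage 1, so there is a next switch $u$ on it, and $u$ is active. If the path enters $u$ from its $r$-node, then $u$ delays $u_{j,b}$. Otherwise it enters through a copy of $G$. Then $u=u_{j-1,a}$ for some $a$ such that $\alpha_b$ reaches $\beta_a$. The instance is negative, so $a\ne b$, and again $u$ delays $u_{j,b}$.

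List the active switches in lexicographic order of (stage, index). A switch delays only later switches, in its own stage or the next. By (ii), the list starts in stage 1 if it is nonempty, and consecutive stages in it differ by at most one. Repeated use of (ii), together with (i), shows that no active switch has stage greater than $c$.

Divide the list into maximal *runs* of equal index. Let $u$ and $u'$ be the last members of two consecutive runs. We claim that $u$ delays $u'$. Their indices differ and $u$ precedes $u'$, so it suffices to show that their stages differ by at most one. This is clear if $u'$ has stage 1. If $u'$ has stage $j\ge2$, then by (ii) it is delayed by an earlier active switch of stage at least $j-1$. That switch has a different index from $u'$, so it lies outside the run of $u'$ and comes no later than $u$. Hence $u$ has stage at least $j-1$, as claimed. By (i), there are at most $c$ runs.

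Along the list, the stage thus increases at most $c-1$ times and the index changes at most $c-1$ times. There are at most $2c-2$ steps, and each changes the stage, the index, or both. This leaves fewer than $3^{2c-1}$ patterns of steps, each with at most $X^c$ choices of indices. Counting the empty list too, there are fewer than $9^cX^c$ possible lists.

The list and the selections at $g_1,\dots,g_c$ determine $\pi$. Hence fewer than $(18X)^c\le K$ hyperpaths have weight at most $c$. All weights are integers, so $W_K\ge c+1$. ■

### 4.2 A construction for the value function

For the value function one stage gives an arbitrarily large gap. Let $\rho\ge1$, $K=X+1$ and $\delta=1/(5\lceil\rho\rceil X)$. The hypergraph $\mathcal H'(G)$ has nodes $s,s',t$, an arc from $s$ to $s'$, and the following parts, listed in a valid order. Unspecified weights are 0, and every arc with a single tail node has multiplier 1.

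1. Each switch $u_a$, $1\le a\le X$, has an *off* arc from $s$ and an *on* arc of weight 1 from $s'$.
2. Node $y_0$ has an arc from $s$, and $y_1$ has an arc from $u_1$. For $2\le a\le X$, node $y_a$ has one hyperarc, with tail $\{u_a,y_{a-1}\}$ and multipliers $1/a$ and $1-1/a$. So the weight of $y_a$ is the average of the weights of $u_1,\dots,u_a$. Symmetrically, we add nodes $z_{X+1},\dots,z_1$, where $z_a$ averages $u_a,\dots,u_X$.
3. Each vertex $x$ of $G$ has one hyperarc. Its tail consists of $s$, the in-neighbours of $x$, and the switches $u_a$ with $\alpha_a=x$. The multipliers are equal and sum to 1.
4. For each $a$ there is a hyperarc $e^a=(\{\beta_a,y_{a-1},z_{a+1}\},t)$, with multipliers $\delta$, $(1-\delta)/2$ and $(1-\delta)/2$.

The multipliers of each hyperarc are positive and sum to 1, so they can be read as probabilities.

**Lemma 6** *In $\mathcal H'(G)$ with the value function, $\rho W_K\le 1/(5X)$ if the instance is positive, and $W_K\ge2/(5X)$ if it is negative.*

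**Proof** All node weights lie in $[0,1]$. A hyperpath using $e^a$ contains every $u_b$ with $b\ne a$, and it contains $u_a$ if and only if $\alpha_a$ reaches $\beta_a$. Exactly $X=K-1$ hyperpaths have no switch on, and they have weight 0.

If $\alpha_a$ reaches $\beta_a$, a further hyperpath uses $e^a$ and has only $u_a$ on. Its weight is at most $\delta$. If the instance is negative, every further hyperpath uses some $e^a$ and has a switch $u_b$ on with $b\ne a$. Its weight is at least $(1-\delta)/(2X)\ge2/(5X)$. ■

### 4.3 Sweeps and memory

We use the theorem of Kalyanasundaram and Schnitger [12] and Razborov [17] on set disjointness. If Alice and Bob each hold a subset of a universe with $d$ elements, then every randomized protocol that decides with probability at least $2/3$ whether the subsets intersect exchanges $\Omega(d)$ bits. Passing from a protocol bound to a bound for sequential algorithms is a standard step; see Henzinger, Raghavan, and Rajagopalan [10].

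**Theorem 2** *Consider a randomized sweep algorithm that computes a $\rho$-estimate for acyclic hypergraphs with $n$ nodes and hyperarc weights in $\{0,1\}$, using at most $P$ sweeps and $S$ bits of memory.*

1. *For the distance function, let $c\ge1$ be an integer with $\rho<c+1$, $K\ge18^c$ and $n\ge K^{1/c}\lceil\log_2K\rceil$. Then*
$$PS=\Omega\!\left(\frac{nK^{1/c}}{\log^2K}\right).$$
2. *For the value function, let $\rho$ be any finite ratio and let $2\le K\le n/6$. Then $PS=\Omega(nK)$, even if the multipliers of each hyperarc are positive and sum to 1.*

*The implied constants are absolute.*

**Proof** Let Alice and Bob hold subsets $I$ and $J$ of $\{1,\dots,X\}\times\{1,\dots,N\}$. Let $G$ have the vertices $\alpha_1,\dots,\alpha_X,\mu_1,\dots,\mu_N,\beta_1,\dots,\beta_X$, in this order. Its edges are $(\alpha_a,\mu_j)$ for $(a,j)\in I$ and $(\mu_j,\beta_a)$ for $(a,j)\in J$. The instance is positive exactly when $I\cap J\ne\emptyset$.

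For part 1, take $X=\lfloor K^{1/c}/18\rfloor$ and $N=\lfloor n/(2L)\rfloor$. The assumptions give $X\ge K^{1/c}/36$ and $N\ge n/(4L)$. The number of nodes in $\mathcal H(G)$ is

$$3+L(1+6X)+LN\le\tfrac12LK^{1/c}+\tfrac12n\le n.$$

We add unused nodes, each with an arc from $s$, to reach exactly $n$.

In each stage, the hyperarcs into the copies of the $\mu_j$ form a block of the tape that depends only on $I$. Those into the copies of the $\beta_a$ form a block that depends only on $J$. All other hyperarcs are known to both players. They can therefore simulate a sweep in either direction by handing over the memory contents $O(L)$ times.

By Lemma 5, a $\rho$-estimate is smaller than $c+1$ exactly when $I\cap J\ne\emptyset$. Hence $PSL=\Omega(XN)$, which proves part 1.

For part 2, take $X=K-1$ and $N=n-5K\ge n/6$. Then $\mathcal H'(G)$ has $5X+5+N=n$ nodes. Each player owns one block of the tape, so a sweep needs $O(1)$ handovers. By Lemma 6 the estimate decides whether the sets intersect, and $PS=\Omega(XN)$. ■

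Theorems 1 and 2 now give our main result.

**Theorem 3** *Fix $\rho\ge1$ and $d\ge2$, and let $18^{\lfloor\rho\rfloor}\le K\le n/\lceil\log_2n\rceil$. Consider acyclic hypergraphs with $n$ nodes, size and integer weights at most $n^d$, and the distance function. The least product of sweeps and memory with which a $\rho$-estimate can be computed is*

$$nK^{1/\lfloor\rho\rfloor}$$

*up to factors polylogarithmic in $n$.*

**Proof** Apply both theorems with $c=\lfloor\rho\rfloor$. The word length and $\log U$ are $O(\log n)$. The hypergraphs in part 1 of Theorem 2 have size at most $2LXN+10n\le n^2$. ■

**Corollary 2** *For the same class of hypergraphs, let $K=\lceil n^\gamma\rceil$ with $0<\gamma<1$ fixed. Ratio $O(\log n/\log\log n)$ is attainable with $PS\le n\log^{O(1)}n$, and every algorithm with such a bound has ratio $\Omega(\log n/\log\log n)$.*

**Proof** For the upper bound take $c=\lceil\log n/\log\log n\rceil$ in Theorem 1. Conversely, suppose that $PS\le n\log^h n$ for a constant $h\geq 0$, and put $c=\lfloor\log K/((h+3)\log\log n)\rfloor$. Then $K^{1/c}\ge\log^{h+3}n$, so for large $n$ Theorem 2 excludes every ratio below $c+1$. ■

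### 4.4 Running time with random access

The *$k$-Cycle Hypothesis* of Ancona, Henzinger, Roditty, Vassilevska Williams, and Wein [3] is used here in the following form. For every $\varepsilon>0$ there is a $k$ such that no randomized algorithm detects a directed $k$-cycle in a graph with $m$ edges in $O(m^{2-\varepsilon})$ time.

Several other hypotheses of this kind have recently been refuted; see Alman and Vassilevska Williams [1] and the account of Bringmann and Gorbachev [4]. We know of no refutation of this one. We state the result as a reduction, which holds in any case and involves digraphs of unrestricted depth.

**Theorem 4** *Fix an integer $c\geq1$ and $\varepsilon>0$. Suppose that, on acyclic hypergraphs with weights in $\{0,1\}$ and $K=\Theta(\kappa^\gamma)$, a randomized algorithm computes either*

1. *a $\rho$-estimate for the distance function in $O(\kappa^{1-\varepsilon}K^{1/c})$ time, for some fixed $\rho<c+1$ and $0<\gamma<c$; or*
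2. *a $\rho$-estimate for the value function in $O(\kappa^{1-\varepsilon}K)$ time, for some fixed $\rho$ and $0<\gamma<1$.*

*Then pair reachability with at most $m$ vertices, edges and pairs can be solved in $O(m^{2-\varepsilon'})$ randomized time for some $\varepsilon'>0$, and the $k$-Cycle Hypothesis is false.*

**Proof** Add isolated vertices so that $G$ has exactly $m$. In case 1, put $K=\lceil(m\log m)^\gamma\rceil$ and $X=\lfloor K^{1/c}/18\rfloor$, so that $X=o(m)$. Divide the pairs into $O(m/X)$ groups of size $X$, repeating pairs if necessary.

For each group, $\mathcal H(G)$ has size $\kappa=\Theta(m\log m)$ and is built in $O(\kappa)$ time. By Lemma 5, its estimate tells whether the group contains a reachable pair. Take the majority answer of $O(\log m)$ runs for each group. The total time is

$$O\!\left(\frac mX\bigl(\kappa+\kappa^{1-\varepsilon}K^{1/c}\bigr)\log m\right)=\bigl(m^{2-\gamma/c}+m^{2-\varepsilon}\bigr)\log^{O(1)}m.$$

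Case 2 is the same with $K=\lceil m^\gamma\rceil$, $X=K-1$, the hypergraphs $\mathcal H'(G)$ of size $\Theta(m)$, and Lemma 6.

The last step is the colour coding of Alon, Yuster, and Zwick [2]. The resulting hardness of problems with prescribed pairs is known; see Dalirrooyfard, Jin, Vassilevska Williams, and Wein [6]. Colour the vertices of a digraph randomly with $0,\dots,k-1$, and keep the edges that increase the colour by one modulo $k$. Split each vertex $a$ of colour 0 into $\alpha_a$, which keeps the outgoing edges, and $\beta_a$, which keeps the incoming edges. The result is acyclic. A reachable pair gives a $k$-cycle, and a given $k$-cycle yields a reachable pair with probability at least $k^{-k}$. For every fixed $k$, repetition therefore detects a $k$-cycle in $O(m^{2-\varepsilon'})$ time, with $\varepsilon'$ independent of $k$. ■

## 5 Conclusion

We have determined how the cost of ranking hyperpaths in an acyclic hypergraph depends on the approximation ratio, measured by sweeps times memory and within the ranges of Theorems 2 and 3. The reoptimization method of [15] uses $O(K)$ sweeps and $O(n+K)$ numbers. Up to logarithmic factors and the length of those numbers, this is optimal for the distance function at every ratio below 2, and for the value function at every ratio. For the distance function, the factor $K$ drops to $K^{1/c}$ exactly when the ratio reaches the integer $c$.

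Under the $k$-Cycle Hypothesis, the running times of Theorem 1 have optimal exponents for fixed $c$, polynomially bounded weights and $K=\Theta(\kappa^\gamma)$ with $0<\gamma<1$. For $c\ge3$ this extends to every $\gamma>0$ when the hyperpaths are returned with the estimate. Indeed, Theorem 4 accounts for the term $\kappa K^{1/c}$ whenever that term dominates, and the output accounts for the term $K$.

Two questions remain. We have not determined the running time for ratios below 3 when $K$ is much larger than $\kappa$. Also, for $c\ge2$ our algorithm attains the optimal product with few sweeps and much memory. We do not know whether about $K^{1/c}$ sweeps suffice with memory close to $n$.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

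[3] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *Proceedings of ICALP*, 2019. arXiv:1811.12527.

[4] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3):441–453, 1997. (The idea of propagating only the lowest-ranked members of reachability sets, used in Lemma 3, goes back to this work.)

[6] M. Dalirrooyfard, C. Jin, V. Vassilevska Williams, and N. Wein. Approximation algorithms and hardness for n-pairs shortest paths and all-nodes shortest cycles. In *Proceedings of FOCS*, 2022. arXiv:2204.03076.

[7] D. Eppstein. Finding the k shortest paths. *SIAM Journal on Computing*, 28(2):652–673, 1998.

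[8] G. Gallo and M.G. Scutellà. A note on minimum makespan assembly plans. *European Journal of Operational Research*, 142(2):309–320, 2002.

[9] P. Ghosh, A. Sharma, P.P. Chakrabarti, and P. Dasgupta. Algorithms for generating ordered solutions for explicit AND/OR structures. *Journal of Artificial Intelligence Research*, 44:275–333, 2012.

[10] M.R. Henzinger, P. Raghavan, and S. Rajagopalan. Computing on data streams. Technical Note 1998-011, Digital Systems Research Center, 1998.

[11] L. Huang and D. Chiang. Better k-best parsing. In *Proceedings of IWPT*, pages 53–64, 2005.

[12] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

[13] K. Kurita and K. Mann. On the complexity of hyperpath and minimal separator enumeration in directed hypergraphs. arXiv:2507.07528, 2025.

[14] L.R. Nielsen, K.A. Andersen, and D. Pretolani. Finding the K shortest hyperpaths. *Computers & Operations Research*, 32(6):1477–1497, 2005.

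[15] L.R. Nielsen, D. Pretolani, and K.A. Andersen. Finding the K shortest hyperpaths using reoptimization. Working Paper L-2004-04, Aarhus School of Business, 2004.

[16] D. Pretolani. A directed hypergraph model for random time-dependent shortest paths. *European Journal of Operational Research*, 123:315–324, 2000.

[17] A.A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.
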